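# Which Agents Must Learn Causal World Models? Optimality Is Not Necessary and Equilibrium Is Not Sufficient

Claude

*Autonomous unpublished manuscript*

## 1 AN EXACT CRITERION FOR CAUSAL LEARNING

### 1.1 Setup and Assumptions

The aim of this paper is to determine which standards of behavior force agents to know the causal model of their environment. Richens and Everitt [13] proved that the optimal policies of an expected-utility maximizer, taken over all mixtures of local interventions, determine the causal graph and its Conditional Probability Tables (CPTs). The correctness proof of LearnCID [6] and the work of Ceriscioli and Mohan [5] carry this over to decisions that affect the environment, with multi-agent and sequential tasks as the target. All three read the model off the policies of a single optimizer. This leaves open what behavior reveals when all the agents adapt at once, or when they optimize nothing. We prove the following.

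- **A criterion for every standard of behavior (Theorem 1).** Each standard has a *resolution* $\rho$, defined without reference to causal graphs. The worst-case error of the causal model it forces lies between $\rho/2$ and $\rho$, for any number of agents, decisions and hidden variables.
- **Optimality is not necessary (Theorem 2, Corollary 3).** Suppose behavior is an arbitrary, unknown function of the shifted distribution. We describe exactly which CPT rows it determines. A mild sensitivity condition gives the whole relevant model.
- **Equilibrium is not sufficient, and we determine when it suffices (Theorems 5 and 6).** For almost all payoffs of a simultaneous-move game, Nash play forces the causal model if and only if some distribution of the state yields a game with no strict equilibrium. In that case the model is identified even when the payoffs are unknown and the equilibria are selected adversarially.

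As in [13], agents "know" a model when their behavior determines it. Other results of this kind vary the task and bound the regret [11, 12], or start from expected-utility preferences over interventions [8]. Section 2 is in the spirit of Machina and Schmeidler [10], who defined subjective probability without expected utility. Local interventions appear in circuit learning as the function injection queries of Angluin et al. [1], and both Lemma 1 and the tests of Section 2 adapt their test paths. Lemma 2(b) is an instance of Blackwell's comparison of experiments [2].

Let $C$ be a set of $n$ chance variables and $D$ a finite set of decision variables. Each variable $X$ has a finite range $\mathrm{Im}(X)$ with at least two values.

**Definition 1 (Environment).** An *environment* $M=(G,P)$ consists of a directed acyclic graph on $C\cup D$ with no edges into $D$, and a CPT for each chance variable. If $X$ has no decision parent, $P_X(\cdot\mid c)$ is the row of its CPT selected by $c\in\mathrm{Im}(C)$.

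This is a causal influence diagram [7] without its information edges and utility nodes. If information edges are prescribed, one may restrict to environments that remain acyclic when they are added. The proofs are unaffected.

**Definition 2 (Shift [13]).** A *local intervention* is a family $f=(f_X)_{X\in C}$ of maps $f_X:\mathrm{Im}(X)\to\mathrm{Im}(X)$. Under $f$, each $X$ is drawn from its CPT and then replaced by its image under $f_X$. We say that $f$ *fixes* $X$ if $f_X$ is constant. A *shift* $\sigma$ is a probability mixture of local interventions, and $\Sigma$ is the set of shifts.

We write $f[X\leftarrow x]$ for $f$ with $f_X$ replaced by the constant $x$. We write $do(c)$ for the intervention that fixes all of $C$ at $c$, and $do(\nu)=\sum_c\nu(c)\,do(c)$.

We use three assumptions.

**Assumption 1.** The variables and their ranges are known, and every shift may be queried.

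This is the setting of [6, 13]. Causal sufficiency is part of Definition 1. Faithfulness is not assumed.

**Assumption 2.** A known set $A\subset C$ contains every child of a decision.

In [6], the parents and CPTs of these children are known as well. We do not need them, and we identify the model under interventions that fix $A$. We therefore make no claim about $A$, or about variables that act only through $A$. If shifts can also disturb actions, we can let $A$ consist of executed copies of the decisions. Then nothing is excluded, and the effects of actions are identified too.

**Assumption 3.** Observations and payoffs involve only the decisions and a known set $R\subseteq C$, with $R\not\subseteq A$.

The variables outside $R$ are hidden from every agent. The agents meet a shifted environment only through its *interface*

$$Q^M_\sigma=\big(P(r\mid do(d);\sigma)\big)_{r\in \mathrm{Im}(R),\ d\in\mathrm{Im}(D)},$$

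which determines the joint law of $R$ and $D$ under every policy profile. An interface is *static* if it does not depend on $d$. We identify static interfaces with the simplex $\Delta$ of distributions on $\mathrm{Im}(R)$. We write $\mathbf 1_r$ for a point mass and TV for total variation distance. A distribution is *positive* if it has full support.

**Definition 3 (Specification).** A *specification* $S$ assigns to each interface $Q$ a nonempty set $S(Q)$ of acceptable behaviors. An *oracle* $\Pi$ maps shifts to behaviors. It is *$S$-robust in $M$* if $\Pi(\sigma)\in S(Q^M_\sigma)$ for all $\sigma\in\Sigma$.

Behaviors may be elements of any set. Optimality, bounded regret, risk constraints, and Nash or sequential equilibrium are all specifications.

**Definition 4 (Causal distance).** A *probe* $e=(f,Y,E)$ consists of a variable $Y\in R\setminus A$, an event $E\subseteq\mathrm{Im}(Y)$, and a local intervention $f$ that fixes $(A\cup R)\setminus\{Y\}$. Its *value* is $V_M(e)=P(Y\in E;f)$. We set

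$$\mathrm{dist}(M,M')=\max_e|V_M(e)-V_{M'}(e)|.$$

The *error* $\mathrm{err}(S)$ is the supremum of $\mathrm{dist}(M,M')$ over pairs of environments that have a common $S$-robust oracle.

A probe may treat the hidden variables outside $A$ in any way. Lemma 1 shows that causal distance controls the graph and the CPTs.

A *fiber* is a set $\Phi=\{(z,y):y\in\mathrm{Im}(Y)\}\subseteq\mathrm{Im}(R)$, where $Y\in R\setminus A$ and $z$ is an assignment to $R\setminus\{Y\}$. Each probe has a fiber, given by its variable $Y$ and the values at which it fixes the rest of $R$.

**Definition 5 (Resolution).** For $\mu,\mu'\in\Delta$, let $\mathrm{rel}(\mu,\mu')$ be the least $\varepsilon\ge 0$ such that $\mu\ge(1-\varepsilon)\mu'$ and $\mu'\ge(1-\varepsilon)\mu$ pointwise. Define

$$\rho_\Phi=\inf\{\mathrm{rel}(\mu,\mu') : \mu=\mu'\text{ off }\Phi,\ \ S(\mu)\cap S(\mu')=\emptyset\},$$

with $\rho_\Phi=1$ if there is no such pair. The *resolution* of $S$ is $\rho(S)=\max_\Phi\rho_\Phi$.

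### 1.2 Proof

Call a chance variable *relevant* if it has a directed path to $R$ that avoids $A$, possibly of length zero. Its *depth* is the length of a shortest such path.

We say that $M$ has *strength* $\lambda\in(0,1]$ if the following holds for every edge $W\to X$ between chance variables outside $A$. For each assignment to the other parents of $X$, some two values of $W$ select rows at TV distance at least $\lambda$. On any graph, almost all CPTs have positive strength.

**Lemma 1.** *Let $M$ have strength $\lambda$, let $M'$ be any environment, and put $\varepsilon=\mathrm{dist}(M,M')$. If $X$ has depth $\ell$ in $M$ and $\varepsilon<\lambda^\ell/4$, then for all $c$,*

$$\mathrm{TV}\big(P_X(\cdot\mid c),P'_X(\cdot\mid c)\big)\le 2\varepsilon/\lambda^\ell .$$

*In particular, if $\varepsilon=0$, every relevant variable has the same CPT, and hence the same direct causes, in both environments.*

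*Proof.* We use induction on $\ell$. For $\ell=0$, fix every other variable at its value in $c$.

For $\ell\geq1$, take a shortest path $X=X_0\to\dots\to X_\ell=Y$. By induction, the rows of each $X_i$ with $i\ge1$ differ between the environments by less than $\lambda/2$. So the CPT of $X_i$ in $M'$ depends on $X_{i-1}$, and the path also lies in $G'$. By acyclicity, $X$ has no parent on the path in either graph.

Fix every chance variable off the path at its value in $c$. Since the path is shortest, $Y$ is its only variable in $R$, and $X_{i-1}$ is the only parent of $X_i$ on the path in $G$.

We choose the remaining maps backwards. Let $g_i(x)$ be the probability in $M$ of $Y\in E$ when $X_i$ is fixed at $x$, where $E$ is any nonempty proper event. Then $\max g_\ell-\min g_\ell=1$. Given $g_i$ with $i\ge1$, choose an event for $X_i$ whose probability varies by at least $\lambda$ with $X_{i-1}$. Let $f_{X_i}$ send this event to a maximizer of $g_i$ and its complement to a minimizer. At the end we have values $x_0,x_1$ with $g_0(x_1)-g_0(x_0)\ge\lambda^\ell$.

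Take any event for $X$, with probabilities $p$ and $p'$ under the two rows. Let $f_X$ send it to $x_1$ and its complement to $x_0$. The resulting probe has values

$$p\,g_0(x_1)+(1-p)\,g_0(x_0)\quad\text{and}\quad p'g'_0(x_1)+(1-p')\,g'_0(x_0),$$

where $g_0'$ is the analogue of $g_0$ in $M'$. The numbers $g_0(x)$ and $g_0'(x)$ are themselves probe values, so they differ by at most $\varepsilon$. Hence $|p-p'|\lambda^\ell\le2\varepsilon$. □

The next lemma uses a probe as a coin that chooses between two prescribed distributions.

**Lemma 2.** *Let $e$ be a probe with fiber $\Phi$.*

*(a) If $\mu_0,\mu_1\in\Delta$ agree off $\Phi$, there is a shift $\sigma$ such that $Q^M_\sigma=(1-V_M(e))\mu_0+V_M(e)\mu_1$ in every environment $M$.*

*(b) Suppose $|V_M(e)-V_{M'}(e)|=\varepsilon>0$. If $\mu,\mu'\in\Delta$ agree off $\Phi$ and $\mathrm{rel}(\mu,\mu')\le\varepsilon$, there is a shift $\sigma$ with $Q^M_\sigma=\mu$ and $Q^{M'}_\sigma=\mu'$.*

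*Proof.* (a) Write $e=(f,Y,E)$. Obtain $f^{y,y'}$ from $f$ by following $f_Y$ with the map that sends $E$ to $y$ and its complement to $y'$. Its interface is static and equals

$$V_M(e)\,\mathbf 1_{(z,y)}+(1-V_M(e))\,\mathbf 1_{(z,y')}.\tag{1}$$

Put $w=\mu_0(\Phi)=\mu_1(\Phi)$. For each $r\notin\Phi$, give weight $\mu_0(r)$ to some $do(c)$ with $c$ extending $r$. If $w>0$, also give weight $\mu_1(z,y)\mu_0(z,y')/w$ to each $f^{y,y'}$. These weights sum to one, and (1) gives the claim.

(b) After complementing $E$ if necessary, $V_M(e)=a$ and $V_{M'}(e)=a+\varepsilon$. Set

$$\mu_0=\frac{(a+\varepsilon)\mu-a\mu'}{\varepsilon},\qquad \mu_1=\frac{(1-a)\mu'-(1-a-\varepsilon)\mu}{\varepsilon}.$$

These vectors sum to one and agree off $\Phi$. They are nonnegative because $(a+\varepsilon)(1-\varepsilon)\ge a$ and $(1-a)(1-\varepsilon)\ge1-a-\varepsilon$. Finally, $(1-a)\mu_0+a\mu_1=\mu$ and $\varepsilon(\mu_1-\mu_0)=\mu'-\mu$, so (a) applies. □

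**Theorem 1.** *Every specification $S$, with $\rho=\rho(S)$, satisfies*

$$\frac{\rho}{2-\rho}\ \le\ \mathrm{err}(S)\ \le\ \rho .$$

*In particular, $S$ forces the exact causal model if and only if its resolution is zero.*

*Proof.* Suppose a probe with fiber $\Phi$ separates $M$ and $M'$ by $\varepsilon>\rho$. Then there are $\mu,\mu'$ that agree off $\Phi$, with $\mathrm{rel}(\mu,\mu')<\varepsilon$ and $S(\mu)\cap S(\mu')=\emptyset$. At the shift given by Lemma 2(b), no behavior is acceptable in both environments. This proves the upper bound.

For the lower bound, let $0<\varepsilon<\rho$, and choose a fiber $\Phi$, given by $Y$ and $z$, with $\rho_\Phi=\rho$. Let $Y$ have parents $R\setminus\{Y\}$, and let all other chance variables be uniform roots. Let $M$ and $M'$ differ only in the row of $Y$ at $z$. These two rows are supported on the same two values, with probabilities

$$\frac{(1,\ 1-\varepsilon)}{2-\varepsilon}\qquad\text{and}\qquad\frac{(1-\varepsilon,\ 1)}{2-\varepsilon}.$$

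Each row is at least $1-\varepsilon$ times the other, and such inequalities survive local maps and mixing. So under every shift the two interfaces are static, agree off $\Phi$, and satisfy $\mathrm{rel}\le\varepsilon<\rho_\Phi$. They therefore have a common acceptable behavior. Choosing one for each shift gives an oracle that is robust in both environments. Since $\mathrm{dist}(M,M')\ge\varepsilon/(2-\varepsilon)$, letting $\varepsilon\uparrow\rho$ finishes the proof. □

To connect this with [6, 13], consider one decision whose inputs are masked, a utility $U(d,r)$, and the specification "regret at most $\delta$". Assume, as in Assumption 9 of [6], that no decision is optimal for every $r$. Since the positive distributions form a connected dense subset of $\Delta$, two decisions $d\neq d'$ are both optimal at some positive $\mu^*$.

Put $g=U(d,\cdot)-U(d',\cdot)$. Suppose each fiber contains $r,r'$ with $g(r)>g(r')$, as holds for almost all $U$. Let a policy be $\delta$-optimal at both $\mu^*\pm t(\mathbf 1_r-\mathbf 1_{r'})$. Comparing it with $d$ at the first point and with $d'$ at the second, and adding, gives $t(g(r)-g(r'))\le2\delta$. Hence $\rho=O(\delta)$, with a constant that depends only on $U$.

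## 2 IDENTIFIABILITY WITHOUT OPTIMALITY

We now drop the specification. We assume only that shifts which produce the same distribution receive the same behavior. This holds for any choice rule based on the interface, whether it is risk-averse, biased or discontinuous. It also holds for the output distribution of any learning algorithm, or population of learners, trained in the shifted environment without being told the shift.

In this section every local intervention fixes $A$. We write $P_f$ and $P_\sigma$ for the resulting laws of $C$ in $M$, and $P'_f$ and $P'_\sigma$ for those in $M'$. They do not depend on the decisions. Let $\Sigma^\circ$ be the set of mixtures of such interventions that give positive weight to every $do(c)$.

**Definition 6 (Explanation).** An environment $M$ *explains* an oracle $\Pi$ if, for all $\sigma,\tau\in\Sigma^\circ$, $P_\sigma=P_\tau$ implies $\Pi(\sigma)=\Pi(\tau)$.

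Let $N$ be the set of directions that the oracle ignores. These are the zero-sum vectors $v\in\mathbb R^{\mathrm{Im}(C)}$ such that $\Pi(do(\nu))=\Pi(do(\nu+tv))$ whenever $\nu$ and $\nu+tv$ are positive distributions. Although $\Pi$ need not even be measurable, $N$ turns the identification problem into a linear one.

**Lemma 3.** *The set $N$ is a linear subspace. If $M$ explains $\Pi$, then $M'$ explains $\Pi$ if and only if $P_f-P'_f\in N$ for every $f$.*

*Proof.* Clearly $N$ is closed under scaling. Let $v,w\in N$. A segment of positive distributions in direction $v+w$ can be followed by a staircase of short steps parallel to $v$ and $w$. If the steps are short enough, the staircase stays positive. So $v+w\in N$.

An environment $M$ explains $\Pi$ exactly when $\Pi(\sigma)=\Pi(do(P_\sigma))$ on $\Sigma^\circ$. If every $P_f-P_f'$ lies in $N$, so does every $P_\sigma-P'_\sigma$, and $M'$ explains $\Pi$.

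Conversely, suppose both environments explain $\Pi$, and put $v=P'_f-P_f$. For a positive $\nu$ and $0\le s<\min_c\nu(c)$, the shift

$$\sigma=sf+\sum_c\big(\nu(c)-sP_f(c)\big)\,do(c)$$

lies in $\Sigma^\circ$. It has $P_\sigma=\nu$ and $P'_\sigma=\nu+sv$. Hence $\Pi(do(\nu))=\Pi(do(\nu+sv))$. Every segment of positive distributions in direction $v$ splits into finitely many such steps, so $v\in N$. □

**Definition 7 (Live row).** Suppose $M$ explains $\Pi$, and let $X\in C\setminus A$.

- $X$ *matters under $f$* if $P_{f[X\leftarrow x]}-P_{f[X\leftarrow x']}\notin N$ for some $x,x'$.
- $f$ is a *test for $X$* if $X$ matters under $f$, but does not matter under $f[W\leftarrow w]$ for any unfixed $W\ne X$ and any $w$.
- The pair $(X,c)$ is *live* if there is a test for $X$ whose fixed values outside $X$ agree with $c$.

By Lemma 3, every environment that explains $\Pi$ gives the same live pairs. They are therefore determined by $\Pi$ alone.

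**Theorem 2.** *Let $\Pi$ be any oracle and $M$ any environment that explains it. An environment $M'$ explains $\Pi$ if and only if*

$$P'_X(\cdot\mid c)=P_X(\cdot\mid c)\quad\text{for every live pair }(X,c).$$

*Proof.* Write $\equiv$ for equality modulo $N$. If $f$ fixes the parents of $X$ at their values in $c$, then

$$P_f=\sum_xP_X(x\mid c)\,P_{f[X\leftarrow f_X(x)]}.\tag{2}$$

The same identity holds in $M'$, with the parents taken in $G'$.

*Necessity.* Suppose $M'$ explains $\Pi$, so that $P_f\equiv P'_f$ for all $f$. Let $f$ be a test showing that $(X,c)$ is live, and let $x,x'$ witness that $X$ matters.

We claim that $f$ fixes all parents of $X$ in $G$. Otherwise some unfixed variable precedes $X$ in a topological order. Let $W$ be the first one. Applying (2) at $W$ expresses $P_{f[X\leftarrow x]}-P_{f[X\leftarrow x']}$ as an average of the corresponding differences under the interventions $f[W\leftarrow w]$. These lie in $N$ because $f$ is a test, a contradiction. The same argument applies to $G'$.

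Now take any event $E$, and redefine $f_X$ to send $E$ to $x$ and its complement to $x'$. Applying (2) at $X$ in both environments gives

$$0\equiv P_f-P'_f\equiv\big(P_X(E\mid c)-P'_X(E\mid c)\big)\big(P_{f[X\leftarrow x]}-P_{f[X\leftarrow x']}\big).$$

The second factor is not in $N$, so the first is zero.

*Sufficiency.* Suppose the live rows agree. We prove $P_f\equiv P'_f$ by induction on the number of unfixed chance variables. If there are none, the laws are equal. Otherwise let $X$ and $X'$ be the first unfixed chance variables in topological orders of $G$ and $G'$, respectively. Let $c$ be any assignment extending the values fixed by $f$.

Suppose $X\ne X'$. Apply (2) at $X$ in $M$, then the induction hypothesis, then (2) at $X'$ in $M'$. This gives

$$P_f\equiv\sum_{x,x'}P_X(x\mid c)\,P'_{X'}(x'\mid c)\,P'_{f[X\leftarrow f_X(x)][X'\leftarrow f_{X'}(x')]}.$$

Symmetrically, $P'_f$ is equivalent to the same sum with $P$ in place of $P'$ in the last factor. The two sums are equivalent by induction.

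Suppose $X=X'$. Then (2) and the induction hypothesis give

$$P_f-P'_f\equiv\sum_x\big(P_X(x\mid c)-P'_X(x\mid c)\big)\,P_{f[X\leftarrow f_X(x)]}.$$

If $X$ does not matter under $f$, this lies in $N$, since the coefficients sum to zero. If $X$ matters, fix further variables one at a time, for as long as this can be done with $X$ still mattering. The result is a test. Choose $c$ to extend its fixed values. Then $(X,c)$ is live, and every coefficient vanishes. Lemma 3 completes the proof. □

Live pairs exist as soon as the oracle reacts to anything outside $A$. Indeed, if there are none, then $N$ contains $\mathbf 1_c-\mathbf 1_{c'}$ whenever $c$ and $c'$ differ in a single variable outside $A$. On $\Sigma^\circ$, the oracle then depends only on the law imposed on $A$.

For full identification, call a function $F$ on interfaces *responsive* if, for each fiber, there are positive $\mu,\mu'\in\Delta$ that agree off that fiber and have $F(\mu)\ne F(\mu')$.

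**Corollary 3.** *Let $\Pi(\sigma)=F(Q^M_\sigma)$, where $F$ is responsive and otherwise arbitrary. Every $M'$ that explains $\Pi$ has $\mathrm{dist}(M,M')=0$. Hence, for almost all $M$ and simultaneously for all responsive $F$, the oracle alone determines the parents and CPTs of all relevant variables.*

*Proof.* The subspace $N$ contains every vector whose marginal on $R$ is zero. Suppose a probe with fiber $\Phi$ separates $M$ from $M'$. By (1) and Lemma 3, for all $r,r'\in\Phi$ the subspace $N$ contains a vector with marginal $\mathbf 1_r-\mathbf 1_{r'}$. So it contains every zero-sum vector whose marginal is supported on $\Phi$.

Extend the responsive pair for $\Phi$ to two positive distributions on $\mathrm{Im}(C)$. Their difference lies in $N$, so $F(\mu)=F(\mu')$, a contradiction. The last statement follows from Lemma 1. □

For learning algorithms, probes can be estimated from finitely many runs. Suppose we record one bit of the learner's output, and let $F(Q)$ be its mean. If the learner interacts for $L$ episodes, coupling the episodes shows that $F$ is $L$-Lipschitz in TV on $\Delta$.

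**Proposition 4.** *Let $F$ be unknown and $L$-Lipschitz on $\Delta$, with $L\ge1$. Suppose we know $\mu_0,\mu_1$ that agree off $\Phi$ and satisfy $|F(\mu_1)-F(\mu_0)|\ge\gamma>0$. Then the value $V$ of any probe with fiber $\Phi$ can be estimated within $\eta$, with probability at least $1-\alpha$, from $\mathrm{poly}(L,1/\gamma,1/\eta)\log(2/\alpha)$ independent runs.*

*Proof.* Put $\varphi(t)=F((1-t)\mu_0+t\mu_1)$ and $\kappa=\gamma/(4L)$. For $s\in[0,1-\kappa]$, Lemma 2(a) lets us sample a bit with mean $\varphi(s+\kappa V)$. Mixtures of the interventions $do(c)$ let us sample one with mean $\varphi(s+\kappa v)$, for any $v\in[0,1]$. Define

$$\Lambda(v)=\max_s|\varphi(s+\kappa V)-\varphi(s+\kappa v)|,$$

so that $\Lambda(V)=0$.

Suppose $|v-V|\ge\eta$. A step of length $\kappa|v-V|$ to the right of any $t\in[\kappa,1-\kappa]$ changes $\varphi$ by at most $\Lambda(v)$. At most $1/(\kappa\eta)$ such steps lead from $\kappa$ into $(1-\kappa,1]$. Over this walk, $\varphi$ changes by at least $\gamma-2L\kappa=\gamma/2$. Thus $\Lambda(v)\ge\tau:=\gamma\kappa\eta/2$.

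Take grids of mesh $\tau/(16L)$ in $s$ and $v$, and estimate all the means within $\tau/16$ by Hoeffding's inequality. This estimates $\Lambda$ within $\tau/4$ on the grid. The grid point nearest to $V$ has $\Lambda\le\tau/16$, so the empirical minimizer is within $\eta$ of $V$. □

## 3 EQUILIBRIUM PLAY IN MULTI-AGENT TASKS

We now let all agents adapt together, each responding optimally to the others. We first show that this need not reveal the causal graph, and then determine when it must.

Agent $j\in\{1,\dots,m\}$ chooses $D_j$. The agents move simultaneously and make no observations. If they do have observations, and shifts may mask them as in [6, 13], then the positive results below apply through the masked task.

A *payoff table* $u=(u^r)_{r\in\mathrm{Im}(R)}$ consists of one normal-form game for each state $r$. An interface $Q$ induces the game in which agent $j$ receives $\sum_rQ(r\mid d)\,u^r_j(d)$ at the profile $d$. For a static interface this game is

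$$\Gamma_u(\mu)=\sum_r\mu(r)\,u^r .$$

An *equilibrium oracle* for $(M,u)$ returns, for each shift $\sigma$, some Nash equilibrium of the game induced by $Q^M_\sigma$. The equilibrium may be mixed, and the selection is arbitrary. A pure equilibrium is *strict* if every unilateral deviation strictly loses.

Consider a stag hunt with dominance regions, of the kind studied in [4]. Let $A=\emptyset$, let $R=C$ consist of variables $X_1,\dots,X_n\in\{\pm1\}$, and put $Z=\frac{1.01}{n}\sum_iX_i$. Table 1 gives the payoffs.

| | Other plays Stag | Other plays Hare |
|---|---|---|
| **Stag** | $Z+1$ | $Z-1$ |
| **Hare** | $0$ | $0$ |

*Table 1: The payoff of each agent in the stag hunt.*

The agents must adapt, since fixing all variables at $+1$ makes Stag strictly dominant and fixing them at $-1$ makes Hare strictly dominant. If one agent is frozen at Stag, the calculation after Theorem 1 shows that the other's optimal policies force the exact causal model.

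Now let both agents follow a convention. They compute the mean $\hat z(\sigma)$ that $Z$ would have under $\sigma$ if the variables were independent fair coins. They play Stag if $\hat z(\sigma)\ge0$, and Hare otherwise.

Take any graph, and any CPTs with entries in $[0.01,0.99]$. The value drawn for $X_i$ always has mean in $[-0.98,0.98]$, and every map on $\{\pm1\}$ is affine with slope at most one in absolute value. Therefore

$$\big|\mathbb E[Z;\sigma]-\hat z(\sigma)\big|\le1.01\cdot0.98<0.99 .$$

So the convention is a strict Nash equilibrium under every shift. **A single oracle is exactly optimal for both agents, on every causal graph and for all these CPTs.** The example survives small changes to the payoffs.

To state the general result, we need a genericity condition. A *line* is a set of pure profiles obtained by varying one agent's action while the others stay fixed. A deviation of agent $j$ from $d$ to $d'\ne d$ along such a line has *gain vector* $(u_j^r(d')-u_j^r(d))_r$. A strategy is *non-pure* if its support contains at least two actions.

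**Definition 8 (Regular payoffs).** A payoff table $u$ is *regular* if the following hold.

1. For almost all $\mu$, the game $\Gamma_u(\mu)$ has finitely many equilibria.
2. For all $r\ne r'$, with $H=u^r-u^{r'}$, and for almost all $(\mu,t,t')\in\Delta\times\mathbb R^2$, no agent has a non-pure strategy that occurs in equilibria of both $\Gamma_u(\mu)+tH$ and $\Gamma_u(\mu)+t'H$.
3. Every gain vector has pairwise distinct entries. Every matrix whose rows are gain vectors from distinct lines has full rank.
4. If some $\Gamma_u(\mu)$ has no strict equilibrium, then this happens for a positive $\mu$.

**Lemma 4.** *Almost all payoff tables are regular.*

*Proof.* We use two standard facts. Almost every finite normal-form game has finitely many Nash equilibria [9]. Projections of semialgebraic sets are semialgebraic, and $\overline T\setminus T$ is Lebesgue null for semialgebraic $T$ [3]. All sets below are semialgebraic, and hence measurable.

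For fixed $\mu$, the map $u\mapsto\Gamma_u(\mu)$ is linear and onto. Fubini's theorem gives condition 1.

For condition 2, fix a non-pure strategy $\pi_j$. Averaging the other agents' payoffs over $\pi_j$ is a linear map onto the space of games among those agents. So for almost all their payoffs, the averaged game has finitely many equilibria. Against each of these, the indifference of $j$ on the support of $\pi_j$ is a nontrivial linear condition on $j$'s own payoffs. Thus $\pi_j$ occurs in equilibrium only for a null set of games.

Since almost every game has finitely many equilibria, it follows that almost every pair of games shares no non-pure equilibrium strategy. For fixed $\mu$ and $t\neq t'$, the linear map $u\mapsto(\Gamma_u(\mu)+tH,\ \Gamma_u(\mu)+t'H)$ is onto. Fubini's theorem gives condition 2.

Gain vectors from distinct lines involve disjoint entries of $u$. So the matrices in condition 3 range over all matrices of their size, and the condition fails only on a null set.

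Finally, let $T$ be the set of tables for which some positive $\mu$ yields no strict equilibrium. Suppose $\Gamma_u(\mu)$ has no strict equilibrium, and take positive $\mu_k\to\mu$. The tables $u_k^r=u^r+\Gamma_u(\mu)-\Gamma_u(\mu_k)$ converge to $u$ and satisfy $\Gamma_{u_k}(\mu_k)=\Gamma_u(\mu)$. So condition 4 can fail only on $\overline T\setminus T$. □

**Lemma 5.** *Let $u,u'$ be regular, and let $J$ be a set of agents. Suppose that equilibrium oracles for $(M,u)$ and $(M',u')$ agree on the strategies of $J$, and that $\mathrm{dist}(M,M')>0$. Then there are $r\ne r'$ with the following property, where $H'=u'^{\,r}-u'^{\,r'}$. For every positive $\mu^*$ and all $(\mu,t)$ near $(\mu^*,0)$, the games*

$$\Gamma_u(\mu)\qquad\text{and}\qquad\Gamma_{u'}(\mu)+tH'\tag{3}$$

*have equilibria in which the agents of $J$ play the same pure actions.*

*Proof.* Take a probe that separates the environments, and choose $r\ne r'$ in its fiber. For $(\mu,t)$ in an open neighborhood of $(\mu^*,0)$, Lemma 2(b) gives a shift with interface $\mu$ in $M$ and $\mu+t(\mathbf 1_r-\mathbf 1_{r'})$ in $M'$. So the games (3) have equilibria that agree on $J$.

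For almost all $\mu$, the first game has finitely many equilibria, and the property in condition 2 holds for $u'$ at almost all $(t,t')$. Fix such a $\mu$. A given non-pure strategy occurs in an equilibrium of the second game only for a null set of $t$, since the Cartesian square of that set is null. Only finitely many strategies occur in equilibria of the first game. Hence, for almost all $t$, the shared strategies are pure.

The conclusion therefore holds on a dense subset of the neighborhood. It is a closed condition, because the equilibrium correspondence has a closed graph, strategy spaces are compact, and there are finitely many pure actions. □

**Theorem 5.** *Let $u$ be regular.*

*(a) Suppose some $\Gamma_u(\mu)$ has no strict equilibrium. Let $M$ be any environment and $\Pi$ any equilibrium oracle for $(M,u)$. If $\Pi$ is also an equilibrium oracle for $(M',u')$, where $u'$ is any regular table, then $\mathrm{dist}(M,M')=0$. Hence, for almost all $M$, the oracle determines the parents and CPTs of all relevant variables without knowledge of the payoffs.*

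*(b) Suppose every $\Gamma_u(\mu)$ has a strict equilibrium. Then there is $\theta>0$, depending only on $u$, with the following property. For each $M$ whose interfaces are all static, a single oracle returns strict equilibria for every $(M',u)$ such that $M'$ has the same graph as $M$ and rows within $\theta/n$ in TV. This oracle determines no CPT row.*

*Thus Nash equilibrium has resolution zero exactly in case (a).*

Some restriction on $u'$ is needed in (a), since constant payoffs make every profile an equilibrium. Both cases occur on open sets of payoffs. Case (a) holds whenever one $u^r$ is close to matching pennies, and case (b) holds near Table 1.

*Proof.* (a) By condition 4, there is a positive $\mu^*$ such that $\Gamma_u(\mu^*)$ has no strict equilibrium. Suppose $\mathrm{dist}(M,M')>0$, and apply Lemma 5 with $J$ the set of all agents.

By condition 3 for $u'$, every deviation has nonzero gain in $H'$. So we can fix an arbitrarily small $t$ for which every deviation has nonzero gain in $\Gamma'=\Gamma_{u'}(\mu^*)+tH'$. No line then contains two pure equilibria of $\Gamma'$.

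Let $T$ be the set of pure profiles that are equilibria of both $\Gamma_u(\mu^*)$ and $\Gamma'$. For $\mu$ near $\mu^*$, Lemma 5 gives a common pure equilibrium of the games (3). A profitable deviation stays profitable under small perturbations, so this equilibrium lies in $T$. Thus

$$\text{for all }\mu\text{ near }\mu^*,\text{ some }d\in T\text{ is an equilibrium of }\Gamma_u(\mu).\tag{4}$$

No $d\in T$ is strict in $\Gamma_u(\mu^*)$. So each $d\in T$ has a deviation whose gain vector $g_d$ under $u$ satisfies $g_d\cdot\mu^*=0$. These deviations lie on distinct lines, because no line contains two members of $T$.

By condition 3, the matrix with rows $g_d$ has full rank. Its columns are dependent, since it annihilates $\mu^*$, so its rows are independent. Hence there is a vector $v$ with $g_d\cdot v=1$ for all $d\in T$. After subtracting a multiple of $\mu^*$, we may assume that its entries sum to zero.

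For small $s>0$, the vector $\mu^*+sv$ is a distribution at which every $d\in T$ has a deviation with gain $s$. This contradicts (4). The statement about parents and CPTs follows from Lemma 1.

(b) Define the *margin* of a pure profile as the smallest loss from a unilateral deviation. The largest margin in $\Gamma_u(\mu)$ is continuous and positive on the compact set $\Delta$, so it is at least some $\kappa>0$. Let $\Pi(\sigma)$ be a profile of largest margin in $\Gamma_u(Q^M_\sigma)$. Put $\theta=\kappa/(5\|u\|_\infty)$.

Couple $M$ and $M'$ variable by variable in topological order. For every shift and every decision profile, their laws differ by at most $\theta$ in TV. Margins therefore change by at most $4\|u\|_\infty\theta<\kappa$, and $\Pi(\sigma)$ is strict in $M'$.

The final statement follows from Theorem 1. □

The oracle in (b) can hide the model because its choice among equilibria may depend on the description of the shift. A selection rule that depends only on the induced game falls under Theorem 2.

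LearnCID queries only one agent. The last theorem settles what that agent reveals when the others adapt too and the payoffs are unknown.

**Theorem 6.** *Let $u$ be regular, and suppose only the strategies of agent 1 are recorded.*

*(a) Suppose that, in some $\Gamma_u(\mu)$, agent 1 randomizes in every equilibrium. If equilibrium oracles for $(M,u)$ and $(M',u')$, with $u'$ regular, agree on agent 1, then $\mathrm{dist}(M,M')=0$.*

*(b) Suppose there is no such $\mu$, and some other agent has at least as many actions as agent 1. Then each $M$ with static interfaces has an equilibrium oracle whose record excludes no environment. That is, there is a regular $u'$ such that, for every $M'$, some equilibrium oracle for $(M',u')$ agrees with it on agent 1.*

*Proof.* (a) The set of $\mu$ at which agent 1 has a pure equilibrium strategy is closed. So the hypothesis holds at a positive $\mu^*$. If the distance were positive, Lemma 5 with $J=\{1\}$ would give such a strategy at $\mu^*$.

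(b) Choose an equilibrium oracle in which agent 1 never randomizes. Call the other agent 2, and identify the actions of agent 1 with some of its actions. Consider the game in which agents 1 and 2 receive $1$ if they match and $0$ otherwise, and each remaining agent receives $1$ for its first action and $0$ otherwise.

By Lemma 4, there is a regular $u'$ such that each $u'^{\,r}$ is within $1/4$ of this game in every entry. Under every interface, each action of agent 1 is then part of a strict equilibrium. So the record extends to an equilibrium oracle for $(M',u')$, whatever $M'$ is. □
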